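\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\sG}{\mathsf{G}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\fa}{\mathfrak{a}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Convergence of the Neumann-Neumann method on metric graphs]{A short proof of the mesh-independent convergence of the Neumann-Neumann method on metric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we give a short, self-contained proof of a theorem of Kov\'acs and V\'aghy. It concerns elliptic problems on a finite metric graph whose diffusion coefficient and potential lie between positive constants. It states that the Neumann-Neumann iteration, with a small enough relaxation parameter, converges to the piecewise linear finite element solution at a geometric rate independent of the mesh. We bound each local Schur complement from both sides by the diagonal matrix of vertex degrees, using only affine functions on a single edge, and then invert these bounds. The proof covers every partition of the edge set and every fixed positive diagonal scaling, with explicit constants. If each subgraph is weighted at a vertex by its share of the incident edges, the constants depend only on the bounds for the coefficients and the edge lengths.
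\end{abstract}

\maketitle

\section{Introduction}
Differential equations on metric graphs model processes that take place along thin branching structures. They arise, for instance, in the study of superconducting networks \cite{Alexander1983}, in optimal control \cite{Stoll2021} and in the simulation of Gaussian random fields \cite{KMS2026}. A general reference is \cite{BK2013}.

Let $\sG=(\sV,\sE)$ be a finite simple graph without isolated vertices, each edge $\se$ of which is identified with an interval $[0,\ell_\se]$, $0<\ell_\se<\infty$. We write $\sE_\sv$ for the set of edges that meet at the vertex $\sv$ and $d_\sv=|\sE_\sv|$ for its degree. The problem of interest is to find a function $u=(u_\se)_{\se\in\sE}$ that is continuous at the vertices and formally satisfies
\begin{equation}\label{eq:pde}
\left\{\begin{aligned}
-(c_\se u_\se')'+p_\se u_\se&=f_\se&&\text{on }(0,\ell_\se),\ \se\in\sE,\\
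\sum_{\se\in\sE_\sv}c_\se(\sv)u_\se'(\sv)&=0&&\text{for }\sv\in\sV,
\end{aligned}\right.
\end{equation}
where the derivatives in the second line point into the edges. The coefficients $c$ and $p$ are bounded from above and below by positive constants.

Arioli and Benzi \cite{AB2018} analyzed linear finite elements for problems of this kind and reduced the discrete equations to a Schur complement system on the vertices. A classical way to solve such systems is the Neumann-Neumann method, see \cite{BGLV1989,DW1995,Mandel1993} and the monographs \cite{QV1999,TW2005}. Kov\'acs and V\'aghy \cite{KV} developed this method for metric graphs and proved that it converges to the finite element solution at a geometric rate that does not depend on the mesh size \cite[Theorem 3.6]{KV}. Their preconditioner has since been applied in \cite{KMS2026}.

The proof in \cite{KV}, which is the only one known to us, has three stages. Harmonic extensions of the interface data are first bounded in $H^2$, by means of semigroup generation and a lemma of Greiner \cite{Greiner1987}. This bound is then carried over to discrete harmonic functions through an interpolation error estimate. Finally, the three hypotheses of the abstract additive Schwarz theorem of \cite{DW1995} are verified.

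We show that none of these tools is needed. A continuous function that is affine on each edge belongs to the finite element space of \emph{every} mesh, so it can be used directly to extend interface data. This bounds each local Schur complement from above by a multiple of the diagonal matrix of vertex degrees. Integration by parts against an affine function gives a lower bound of the same form. The theorem follows by inverting and adding these inequalities. The argument needs no smoothness of $c$, applies to all fixed positive diagonal scalings at once, and gives an explicit range of relaxation parameters. For a suitable scaling the constants depend only on the bounds for $c$, $p$ and the edge lengths, and not on the size of the graph, its degrees or its decomposition.

Several ingredients are borrowed. The minimum property of Schur complements is standard and is used in \cite{KV} too, and our lower bound is an explicit form of the Sobolev embedding employed there. Inverting a spectral equivalence is the usual way to treat two subdomains \cite{QV1999,TW2005}. For beam networks, Hauck, M{\aa}lqvist and Rupp \cite{HMR2024} compare a system condensed to the vertices with a graph Laplacian in order to analyze an overlapping Schwarz preconditioner. The scalability of one-level Neumann-Neumann methods on chains of subdomains is studied in \cite{CCGV2018}. Our contribution is the observation that the comparison with degree matrices is elementary and suffices for the whole theorem.

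The rest of the paper is arranged as follows. Section 2 fixes the finite element setting and recalls the ordering of symmetric matrices. Section 3 describes the iteration and proves its convergence; the proof consists of Lemmas \ref{lem:edge} and \ref{lem:degree}, Proposition \ref{prop:PS} and Theorem \ref{thm:main}. Section 4, which the proof does not use, evaluates the constants in some examples.

\section{Preliminaries}
We assume throughout that $f_\se\in L^2(0,\ell_\se)$ and that $c_\se$, $p_\se$ are measurable, with
\[
0<c_0\le c_\se\le c_1,\qquad 0<p_0\le p_\se\le p_1\qquad\text{almost everywhere, for all }\se\in\sE.
\]
This includes the setting of \cite{KV}, where $c$ is in addition Lipschitz continuous.

\subsection{Weak formulation and FEM}
For $u,w\in H^1(0,\ell_\se)$ let
\[
\fa_\se(u,w)=\int_0^{\ell_\se}\big(c_\se u'w'+p_\se uw\big)\,dx.
\]
For functions on $\sG$ we put $\fa(u,w)=\sum_{\se\in\sE}\fa_\se(u_\se,w_\se)$. This is an inner product, and the energy norm $\|u\|_\fa=\fa(u,u)^{1/2}$ is equivalent to the $H^1$ norm with constants determined by $c_0,c_1,p_0,p_1$.

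A mesh is an arbitrary subdivision of each edge into finitely many intervals. In particular, all vertices are mesh nodes. Let $V_h(\sG)$ be the space of continuous functions on $\sG$ that are affine on each mesh interval, with its nodal basis of hat functions. The finite element solution of \eqref{eq:pde} is the unique $u_h\in V_h(\sG)$ with
\begin{equation}\label{eq:fem}
\fa(u_h,w)=\sum_{\se\in\sE}\int_0^{\ell_\se}f_\se w_\se\,dx,\qquad w\in V_h(\sG).
\end{equation}

\subsection{Ordering of symmetric matrices}
For symmetric matrices we write $X\le Y$ if $Y-X$ is positive semidefinite. Such inequalities can be added, and they are preserved under $X\mapsto B^\top XB$. If $X$ and $Y$ are positive definite, then
\begin{equation}\label{eq:inverse}
X\le Y\quad\Longrightarrow\quad Y^{-1}\le X^{-1},
\end{equation}
because $r^\top X^{-1}r=\max_\xi\,(2r^\top\xi-\xi^\top X\xi)$.

\section{Neumann-Neumann method}
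Fix a partition of $\sE$ into nonempty sets $\sE_1,\dots,\sE_N$. Let $\sG_i=(\sV_i,\sE_i)$ be the subgraph formed by the edges in $\sE_i$ and their endpoints, and let $d_{i,\sv}\ge1$ be the degree of $\sv\in\sV_i$ in $\sG_i$. The interface $\Gamma$ consists of the vertices that lie in at least two subgraphs. We put $\Gamma_i=\Gamma\cap\sV_i$ and denote by $R_i:\mathbb{R}^\Gamma\to\mathbb{R}^{\Gamma_i}$ the restriction. A subgraph with $\Gamma_i=\emptyset$ is decoupled from the others, and the first Dirichlet step below computes $u_h$ on it exactly. We may therefore assume that every $\Gamma_i$ is nonempty.

\subsection{Subassembly and Schur complement systems}
Let $A^{(i)}$ be the positive definite matrix of the form $\fa_i=\sum_{\se\in\sE_i}\fa_\se$ in the nodal basis of $V_h(\sG_i)$, and let $f^{(i)}$ be the load vector of $\sG_i$. Using the index $\Gamma$ for the nodes in $\Gamma_i$ and $I$ for the other nodes of $\sG_i$, if there are any, we write
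\[
A^{(i)}=\begin{bmatrix}A^{(i)}_{II}&A^{(i)}_{I\Gamma}\\A^{(i)}_{\Gamma I}&A^{(i)}_{\Gamma\Gamma}\end{bmatrix},\qquad
f^{(i)}=\begin{bmatrix}f^{(i)}_I\\f^{(i)}_\Gamma\end{bmatrix}.
\]
In terms of the nodal values $u_I^{(i)}$ and $u_\Gamma\in\mathbb{R}^\Gamma$ of $u_h$, problem \eqref{eq:fem} reads
\begin{gather}
A^{(i)}_{II}u^{(i)}_I+A^{(i)}_{I\Gamma}R_iu_\Gamma=f^{(i)}_I,\qquad i=1,\dots,N,\label{eq:interior}\\
\sum_{i=1}^NR_i^\top\big(A^{(i)}_{\Gamma I}u^{(i)}_I+A^{(i)}_{\Gamma\Gamma}R_iu_\Gamma-f^{(i)}_\Gamma\big)=0.\label{eq:flux}
\end{gather}
When the $u_I^{(i)}$ are eliminated by \eqref{eq:interior}, the left side of \eqref{eq:flux} becomes $Su_\Gamma-g_\Gamma$, where the vector $g_\Gamma$ does not depend on $u_\Gamma$ and
\[
S=\sum_{i=1}^NR_i^\top S^{(i)}R_i,\qquad
S^{(i)}=A^{(i)}_{\Gamma\Gamma}-A^{(i)}_{\Gamma I}\big(A^{(i)}_{II}\big)^{-1}A^{(i)}_{I\Gamma}.
\]
If $w\in V_h(\sG_i)$ has nodal values $(w_I,\xi)$, then completing the square gives
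\begin{equation}\label{eq:square}
\fa_i(w,w)=\xi^\top S^{(i)}\xi+y^\top\big(A^{(i)}_{II}\big)^{-1}y,\qquad y=A^{(i)}_{II}w_I+A^{(i)}_{I\Gamma}\xi.
\end{equation}
Consequently
\begin{equation}\label{eq:min}
\xi^\top S^{(i)}\xi=\min\big\{\fa_i(w,w):\ w\in V_h(\sG_i),\ w|_{\Gamma_i}=\xi\big\},
\end{equation}
and the matrices $S^{(i)}$ and $S$ are positive definite. We write $\|\xi\|_S=(\xi^\top S\xi)^{1/2}$.

\subsection{Discrete iteration}
A scaling is a family of matrices $D^{(i)}=\diag(\delta_{i,\sv})_{\sv\in\Gamma_i}$ with positive diagonal entries that do not depend on the mesh. Three scalings occur in \cite{KV}, namely
\begin{equation}\label{eq:scalings}
\delta_{i,\sv}=1,\qquad\delta_{i,\sv}=1/d_\sv,\qquad\delta_{i,\sv}=1/\nu_\sv,
\end{equation}
where $\nu_\sv$ is the number of subgraphs that contain $\sv$.

Given $u_\Gamma^n\in\mathbb{R}^\Gamma$, one step of the method begins with the Dirichlet problems
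\[
A^{(i)}_{II}u^{(i),n}_I+A^{(i)}_{I\Gamma}R_iu^n_\Gamma=f^{(i)}_I,\qquad i=1,\dots,N.
\]
Their solutions and $u_\Gamma^n$ are the nodal values of the $n$th iterate $u_h^n\in V_h(\sG)$. Inserting these values into the left side of \eqref{eq:flux} gives the flux residual $r^n=Su_\Gamma^n-g_\Gamma$. The step is completed by the Neumann problems and the update
\[
A^{(i)}\begin{bmatrix}w^{(i)}_I\\w^{(i)}_\Gamma\end{bmatrix}=\begin{bmatrix}0\\D^{(i)}R_ir^n\end{bmatrix},\qquad
u_\Gamma^{n+1}=u_\Gamma^n-\theta\sum_{i=1}^NR_i^\top D^{(i)}w^{(i)}_\Gamma,
\]
where $\theta>0$ is the relaxation parameter. Since $S^{(i)}w_\Gamma^{(i)}=D^{(i)}R_ir^n$, this is the preconditioned Richardson iteration
\begin{equation}\label{eq:NN}
u_\Gamma^{n+1}=u_\Gamma^n-\theta P(Su_\Gamma^n-g_\Gamma),\qquad
P=\sum_{i=1}^NR_i^\top D^{(i)}\big(S^{(i)}\big)^{-1}D^{(i)}R_i.
\end{equation}

\subsection{Edgewise affine functions}
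All the analysis we need takes place on a single edge. For $u\in H^1(0,\ell_\se)$ let $|u|_\partial^2=u(0)^2+u(\ell_\se)^2$, and define
\begin{equation}\label{eq:constants}
\alpha=\max_{\se\in\sE}\Big(\frac{\ell_\se}{2c_0}+\frac{2}{p_0\ell_\se}\Big),\qquad
\beta=\max_{\se\in\sE}\Big(\frac{2c_1}{\ell_\se}+\frac{p_1\ell_\se}{2}\Big),\qquad K=\alpha\beta.
\end{equation}

\begin{lemma}\label{lem:edge}
Let $\se\in\sE$. For every affine function $\sigma$ on $[0,\ell_\se]$ and every $u\in H^1(0,\ell_\se)$,
\[
\fa_\se(\sigma,\sigma)\le\beta\,|\sigma|_\partial^2,\qquad|u|_\partial^2\le\alpha\,\fa_\se(u,u).
\]
\end{lemma}
\begin{proof}
Write $\ell=\ell_\se$. Since $\sigma^2$ is convex and $\sigma'=(\sigma(\ell)-\sigma(0))/\ell$, we have
\begin{equation}\label{eq:affine}
\int_0^\ell\sigma^2\,dx\le\frac{\ell}{2}|\sigma|_\partial^2,\qquad\int_0^\ell(\sigma')^2\,dx\le\frac{2}{\ell}|\sigma|_\partial^2,
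\end{equation}
which gives the first inequality. For the second, take the affine function with $\sigma(0)=-u(0)$ and $\sigma(\ell)=u(\ell)$. By the Cauchy-Schwarz inequality and \eqref{eq:affine},
\begin{align*}
|u|_\partial^2=\int_0^\ell(u'\sigma+u\sigma')\,dx
&\le\fa_\se(u,u)^{1/2}\bigg(\int_0^\ell\Big(\frac{\sigma^2}{c_\se}+\frac{(\sigma')^2}{p_\se}\Big)dx\bigg)^{1/2}\\
&\le\fa_\se(u,u)^{1/2}\,\alpha^{1/2}\,|u|_\partial.\qedhere
\end{align*}
\end{proof}

Summing over the edges brings in the degree matrices
\[
\Delta_i=\diag(d_{i,\sv})_{\sv\in\Gamma_i},\qquad
\Delta=\diag(d_\sv)_{\sv\in\Gamma}=\sum_{i=1}^NR_i^\top\Delta_iR_i.
\]

\begin{lemma}\label{lem:degree}
For every mesh and $i=1,\dots,N$,
\[
\alpha^{-1}\Delta_i\le S^{(i)}\le\beta\Delta_i,\qquad\alpha^{-1}\Delta\le S\le\beta\Delta.
\]
\end{lemma}
\begin{proof}
Let $\xi\in\mathbb{R}^{\Gamma_i}$. By Lemma \ref{lem:edge}, every $w\in V_h(\sG_i)$ with $w|_{\Gamma_i}=\xi$ satisfies
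\[
\xi^\top\Delta_i\xi\le\sum_{\sv\in\sV_i}d_{i,\sv}\,w(\sv)^2=\sum_{\se\in\sE_i}|w_\se|_\partial^2\le\alpha\,\fa_i(w,w).
\]
Next let $\sigma$ be equal to $\xi$ on $\Gamma_i$, zero on $\sV_i\setminus\Gamma_i$, and affine on each edge of $\sG_i$. Then $\sigma\in V_h(\sG_i)$ whatever the mesh is, and
\[
\fa_i(\sigma,\sigma)\le\beta\sum_{\se\in\sE_i}|\sigma_\se|_\partial^2=\beta\,\xi^\top\Delta_i\xi.
\]
In view of \eqref{eq:min}, these are the two bounds for $S^{(i)}$. Multiplying them by $R_i^\top$ and $R_i$ and summing over $i$ gives the bounds for $S$.
\end{proof}

Although it is not needed for convergence, we record an explicit counterpart of \cite[Corollary 3.4]{KV}, which can be read off from the bounds for $S$.

\begin{cor}
For every mesh, the spectral condition number of $S$ is at most $K\max_{\sv\in\Gamma}d_\sv/\min_{\sv\in\Gamma}d_\sv$, and that of $\Delta^{-1/2}S\Delta^{-1/2}$ is at most $K$.
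\end{cor}

\subsection{Richardson iteration}
The scaling enters the estimates only through the positive, mesh-independent numbers
\begin{equation}\label{eq:gamma}
\omega_\sv=d_\sv\sum_{i:\,\sv\in\Gamma_i}\frac{\delta_{i,\sv}^2}{d_{i,\sv}},\qquad
\gamma_0=\frac{1}{K}\min_{\sv\in\Gamma}\omega_\sv,\qquad
\gamma_1=K\max_{\sv\in\Gamma}\omega_\sv.
\end{equation}

\begin{prop}\label{prop:PS}
For every mesh, $\gamma_0S\le SPS\le\gamma_1S$.
\end{prop}
\begin{proof}
By Lemma \ref{lem:degree} and \eqref{eq:inverse},
\[
\beta^{-1}\Delta_i^{-1}\le\big(S^{(i)}\big)^{-1}\le\alpha\Delta_i^{-1},\qquad
\alpha^{-1}S^{-1}\le\Delta^{-1}\le\beta S^{-1}.
\]
Inserting the first pair of inequalities into the definition of $P$, we obtain
\[
\beta^{-1}\diag(\omega_\sv/d_\sv)_{\sv\in\Gamma}\le P\le\alpha\diag(\omega_\sv/d_\sv)_{\sv\in\Gamma}.
\]
The diagonal matrix here lies between $(\min_\sv\omega_\sv)\Delta^{-1}$ and $(\max_\sv\omega_\sv)\Delta^{-1}$. Hence the second pair gives $\gamma_0S^{-1}\le P\le\gamma_1S^{-1}$. It remains to multiply by $S$ on both sides.
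\end{proof}

We now obtain the theorem of Kov\'acs and V\'aghy, with an explicit rate.

\begin{thm}\label{thm:main}
Let the assumptions of Section 2 hold. Fix a partition of $\sE$ and a scaling, and let $0<\theta<2/\gamma_1$. Then, for every mesh and every initial guess $u_\Gamma^0$, the Neumann-Neumann iterates converge to the solution $u_h$ of \eqref{eq:fem}, and
\[
\|u_h^n-u_h\|_\fa\le q^n\,\|u_h^0-u_h\|_\fa,\qquad
q=\max\big\{|1-\theta\gamma_0|,\,|1-\theta\gamma_1|\big\}<1.
\]
Neither the range of $\theta$ nor the rate $q$ depends on the mesh.
\end{thm}
\begin{proof}
Let $e^n=u_\Gamma^n-u_\Gamma$. Since $Su_\Gamma=g_\Gamma$, formula \eqref{eq:NN} gives $e^{n+1}=(I-\theta PS)e^n$. The matrix $PS$ is self-adjoint in the inner product $\xi^\top S\eta$, and by Proposition \ref{prop:PS} its eigenvalues lie in $[\gamma_0,\gamma_1]$. Thus $\|e^{n+1}\|_S\le q\|e^n\|_S$, and $q<1$ because $0<\theta\gamma_0\le\theta\gamma_1<2$.

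The nodal values of both $u_h^n$ and $u_h$ satisfy \eqref{eq:interior}. So on each subgraph \eqref{eq:square} holds for $w=u_h^n-u_h$ with $\xi=R_ie^n$ and $y=0$. Summing over $i$ yields $\|u_h^n-u_h\|_\fa=\|e^n\|_S$.
\end{proof}

\begin{rem}\label{rem:cg}
In practice $P$ is used inside a Krylov method. The standard estimate for the preconditioned conjugate gradient method \cite[Appendix C]{TW2005} says that if $P$ and $S$ are symmetric positive definite and the eigenvalues of $PS$ lie in $[\gamma_0,\gamma_1]$, then the errors satisfy
\[
\|e^n\|_S\le2\bigg(\frac{\sqrt{\gamma_1}-\sqrt{\gamma_0}}{\sqrt{\gamma_1}+\sqrt{\gamma_0}}\bigg)^n\|e^0\|_S.
\]
By Proposition \ref{prop:PS}, this rate is independent of the mesh as well.
\end{rem}

\begin{rem}\label{rem:T}
The additive Schwarz operator $T=\sum_iT_i$ of \cite{KV} is $PS$ for the scaling $\delta_{i,\sv}=1/\nu_\sv$. Indeed, when discrete harmonic functions are identified with their interface values, the definition of $T_i$ becomes $T_i\xi=R_i^\top\eta$, where $(D^{(i)})^{-1}S^{(i)}(D^{(i)})^{-1}\eta=R_iS\xi$. Proposition \ref{prop:PS} therefore also contains the two-sided bound for $T$ in \cite[Proposition 3.5]{KV}.
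\end{rem}

\begin{rem}
The argument is special to graphs. On a domain in two or more dimensions the number of interface nodes grows under refinement, so no fixed finite-dimensional space can supply extensions of all interface data.
\end{rem}

\section{Examples}
In this section we evaluate the constants for particular scalings and graphs.

\subsection{Partitions of unity}
Suppose that $\sum_{i:\,\sv\in\Gamma_i}\delta_{i,\sv}=1$ for every $\sv\in\Gamma$. Then a classical argument \cite{Mandel1993,TW2005} allows us to replace $\gamma_0$ by $1$ in Proposition \ref{prop:PS}, and hence in Theorem \ref{thm:main} and Remark \ref{rem:cg}. Indeed, for $r=S\xi$ the Cauchy-Schwarz inequality gives
\[
\xi^\top S\xi=\sum_{i=1}^N\big(D^{(i)}R_ir\big)^\top R_i\xi\le(r^\top Pr)^{1/2}(\xi^\top S\xi)^{1/2},
\]
that is, $S\le SPS$. For the scaling $\delta_{i,\sv}=1/\nu_\sv$ we have $\omega_\sv\le d_\sv/\nu_\sv\le\max_id_{i,\sv}$, so the eigenvalues of the operator $T$ of Remark \ref{rem:T} lie in $[1,K\max_{i,\sv}d_{i,\sv}]$. The degrees disappear altogether for the following analogue of the coefficient-dependent weights of \cite{DW1995,TW2005}.

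\begin{cor}\label{cor:uniform}
Let $\delta_{i,\sv}=d_{i,\sv}/d_\sv$. Then, for every partition and every mesh, the eigenvalues of $PS$ lie in $[1,K]$. For $\theta=2/(K+1)$ the error estimate of Theorem \ref{thm:main} holds with $q=(K-1)/(K+1)$. The number $K$ depends only on $c_0,c_1,p_0,p_1$ and the smallest and largest edge lengths.
\end{cor}
\begin{proof}
These weights sum to one at each $\sv\in\Gamma$, and $\omega_\sv=1$ by \eqref{eq:gamma}. The expressions in \eqref{eq:constants} are convex in $\ell_\se$, so each maximum is attained at a shortest or a longest edge.
\end{proof}

\subsection{Equilateral graphs}
In the experiments of \cite{KV} every subgraph is a single edge. Then $d_{i,\sv}=1$ and $\nu_\sv=d_\sv$, so the second and third scalings in \eqref{eq:scalings} coincide with that of Corollary \ref{cor:uniform}. We use this decomposition and scaling from now on, and suppose that $c=p=1$ and that all edges have length $\ell$. Then
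\[
K=\Big(\frac{2}{\ell}+\frac{\ell}{2}\Big)^2.
\]
For $\ell=1$ we get $K=25/4$, and the conjugate gradient errors satisfy $\|e^n\|_S\le2(3/7)^n\|e^0\|_S$ for every such graph and every mesh. With these data the bound applies in particular to the Dorogovtsev-Goltsev-Mendes and Barab\'asi-Albert families tested in \cite{KV}, however large their degrees become.

\subsection{A cycle with short edges}
The dependence on the edge lengths cannot be dropped. In the preceding example let $\sG$ be the cycle with four edges, with the same equidistant mesh on each. By symmetry all $S^{(i)}$ are equal and have the eigenvectors $(1,1)^\top$ and $(1,-1)^\top$. Denote the corresponding eigenvalues by $\lambda_+$ and $\lambda_-$. Taking $w=1$ in \eqref{eq:min} gives $\lambda_+\le\ell/2$. Every $w$ with endpoint values $1$ and $-1$ has $\int_0^\ell(w')^2\,dx\ge4/\ell$, so $\lambda_-\ge2/\ell$.

Number the vertices along the cycle. The vector $(1,1,1,1)^\top$ is an eigenvector of $S$ and of $P$, with eigenvalues $2\lambda_+$ and $1/(2\lambda_+)$. The same is true of $(1,0,-1,0)^\top$, with eigenvalues $\lambda_++\lambda_-$ and $(\lambda_+^{-1}+\lambda_-^{-1})/4$. Hence the spectrum of $PS$ contains $1$ and
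\[
\frac{(\lambda_++\lambda_-)^2}{4\lambda_+\lambda_-}\ge\frac{\lambda_-}{4\lambda_+}\ge\frac{1}{\ell^2}.
\]
Since $\ell^2K\to4$ as $\ell\to0$, the bound of Corollary \ref{cor:uniform} has the correct order in this limit. The example also shows that $\theta$ must be restricted: for $\theta>2\ell^2$ the iteration \eqref{eq:NN} diverges for some initial guesses.

\begin{thebibliography}{99}

\bibitem{Alexander1983}
S.~Alexander, Superconductivity of networks. A percolation approach to the effects of disorder, \emph{Phys. Rev. B} 27 (1983), 1541--1557.

\bibitem{AB2018}
M.~Arioli and M.~Benzi, A finite element method for quantum graphs, \emph{IMA J. Numer. Anal.} 38 (2018), 1119--1163.

\bibitem{BK2013}
G.~Berkolaiko and P.~Kuchment, \emph{Introduction to Quantum Graphs}, Math. Surveys Monogr. 186, American Mathematical Society, 2013.

\bibitem{BGLV1989}
J.-F.~Bourgat, R.~Glowinski, P.~Le~Tallec and M.~Vidrascu, Variational formulation and algorithm for trace operator in domain decomposition calculations, in \emph{Domain Decomposition Methods}, SIAM, 1989, 3--16.

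\bibitem{CCGV2018}
F.~Chaouqui, G.~Ciaramella, M.~J.~Gander and T.~Vanzan, On the scalability of classical one-level domain-decomposition methods, \emph{Vietnam J. Math.} 46 (2018), 1053--1088.

\bibitem{DW1995}
M.~Dryja and O.~B.~Widlund, Schwarz methods of Neumann-Neumann type for three-dimensional elliptic finite element problems, \emph{Comm. Pure Appl. Math.} 48 (1995), 121--155.

\bibitem{Greiner1987}
G.~Greiner, Perturbing the boundary conditions of a generator, \emph{Houston J. Math.} 13 (1987), 213--229.

\bibitem{HMR2024}
M.~Hauck, A.~M{\aa}lqvist and A.~Rupp, Arbitrary order approximations at constant cost for Timoshenko beam network models, preprint, 2024.

\bibitem{KMS2026}
M.~Kov\'acs, G.~Moln\'ar and M.~A.~Sz\'araz, Efficient generation of Gaussian random fields on metric graphs via domain decomposition and mass matrix lumping, arXiv:2605.02670, 2026.

\bibitem{KV}
M.~Kov\'acs and M.~A.~V\'aghy, Neumann-Neumann type domain decomposition of elliptic problems on metric graphs, \emph{BIT Numer. Math.} 65 (2025), article 27. Statement numbers and the description of the proof refer to the preprint arXiv:2402.05707 of February 2024.

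\bibitem{Mandel1993}
J.~Mandel, Balancing domain decomposition, \emph{Comm. Numer. Methods Engrg.} 9 (1993), 233--241.

\bibitem{QV1999}
A.~Quarteroni and A.~Valli, \emph{Domain Decomposition Methods for Partial Differential Equations}, Oxford University Press, 1999.

\bibitem{Stoll2021}
M.~Stoll and M.~Winkler, Optimal Dirichlet control of partial differential equations on networks, \emph{Electron. Trans. Numer. Anal.} 54 (2021), 392--419.

\bibitem{TW2005}
A.~Toselli and O.~B.~Widlund, \emph{Domain Decomposition Methods: Algorithms and Theory}, Springer, 2005.

\end{thebibliography}

\end{document}
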